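# The Limit of Iterated GLS in Large Panels with Factor Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what feasible GLS converges to when it is iterated, in a linear panel with unit-specific slopes and latent factors. The weight is the inverse of the unrestricted $T\times T$ covariance matrix of the residuals. Avarucci and Zaffaroni conjectured that the iterates approach the unfeasible GLS estimator. For independent units, we prove that this holds if and only if every factor in the regressors also enters the errors. When $Q$ factors enter the regressors only, the iteration follows an explicit recursion on $Q\times Q$ matrices, which has a sharp threshold. If the signal-to-noise ratios of these factors are below one third, the iterates converge to a regular but inefficient limit. If they are above one third, the estimated covariance matrix collapses, doubly exponentially fast, to a matrix of rank $T-Q$. The slopes still converge and remain $\sqrt T$-consistent. With $Q$ regressors, their limit is equivalent to an instrumental variables estimator built on the unobserved factors. A restricted-likelihood correction restores the conjectured limit for every $Q$.

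## 1. Introduction

The subject of this paper is the iterated form of the generalized least squares (GLS) estimator of Avarucci and Zaffaroni (2019, henceforth AZ). It is designed for panels with $N$ units, $T$ periods, unit-specific slopes and latent factors. Ordinary least squares (OLS) is inconsistent in such panels, because the same factors move the regressors and the errors. AZ average the outer products of the OLS residuals across units and use the inverse of this $T\times T$ matrix as a weight. They show that this removes the bias without estimating the factors or their number.

Their estimator does not in general match the unfeasible GLS (UGLS) estimator, which uses the true covariance matrix. AZ therefore suggest recomputing the weight from the new residuals and repeating. They conjecture, in their Section 6.3, that the asymptotic distribution approaches that of UGLS as the number of steps grows.

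We ask where this iteration goes. Every step increases the Gaussian likelihood with unrestricted covariance matrix, but that likelihood has no maximum. Indeed, given almost any direction in $\mathbb R^T$, each unit can choose its slope so that its residual is orthogonal to that direction. The residual covariance matrix is then singular. The question is whether the iteration finds such a direction.

The answer depends on factors that move the regressors but not the errors. AZ allow for these in their Section 6.1, and their Monte Carlo design contains one. A slope error of order $T^{-1/2}$, multiplied by such a factor, changes the residual vector by an amount of order one. The change points in the same direction for all units, so averaging does not remove it. The true error in that direction is also of order one, so the change matters. We obtain four results.

First, the whole iteration is governed by a deterministic recursion on $Q\times Q$ matrices, where $Q$ is the number of these factors. Under a stability condition this holds uniformly in the number of steps.

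Second, there is a phase transition. Take one regressor, one such factor and white noise. Let $g$ be the variance the factor contributes to the regressor, divided by the regressor's idiosyncratic variance. For $g<1/3$ the weight has a nonsingular limit. For $g>1/3$ the residual covariance matrix becomes singular, and the estimator discards all idiosyncratic variation in the regressor. At $g=1/3$ the asymptotic variance jumps from $4/3$ to $4$ times that of UGLS. The constant $1/3$ is the same for any number of factors.

Third, the conjecture is true when $Q=0$, already at the second step, and false whenever $Q\ge1$.

Fourth, a classical degrees-of-freedom correction makes it true for every $Q$.

Two strands of literature are relevant. The first concerns unit-specific slopes under a factor structure; see Pesaran (2006), Li, Cui and Lu (2020) and, for fixed $N$, Kaddoura (2026). The closest work is AZ, whose feasible-GLS theory covers the first step. A revised version appeared as Avarucci and Zaffaroni (2023); statements attributed to AZ refer to the 2019 text.

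The second concerns iterated weighting. Oberhofer and Kmenta (1974) study convergence when the covariance matrix stays away from singularity. Jiang, Luan and Wang (2007) prove convergence and efficiency for longitudinal data with a common slope. Chen and Shao (1993) show, for groupwise heteroskedasticity, that the best number of steps can be finite.

The effect found here is an incidental parameter problem (Neyman and Scott, 1948) that persists as $T\to\infty$. In its scalar, balanced form, our recursion is the joint-mode iteration for a variance component of Lindley and Smith (1972). Its degeneracy is known in that literature (Harville, 1977; Thompson, 1980), and we claim no novelty for the scalar calculation. Comparing a sample iteration with a population one is also a familiar strategy (Balakrishnan, Wainwright and Yu, 2017). To our knowledge, the new elements are the reduction of the $T\times T$ iteration to this recursion, its validity up to and including a singular limit, and the matrix form of the threshold.

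Section 2 states the model and Section 3 the results. Section 4 explains the method. Section 5 gives an example, the correction and the cases left open, and Section 6 concludes. All proofs are in the appendices.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{sp}$ for the spectral norm. Inequalities between symmetric matrices are in the positive semidefinite order. For an array $x=(x_i)$ put
$$\langle x_i\rangle=N^{-1}\sum_{i=1}^N x_i,\qquad \|x\|_N=\langle\|x_i\|^2\rangle^{1/2}.$$
The positive constants $c,C$ do not depend on $N$ or $T$ and may change from line to line. "W.p.a.1" means with probability approaching one.

## 2. Model: definitions and assumptions

For $i=1,\dots,N$ we observe a $T\times1$ vector $y_i$ and a $T\times K$ matrix $X_i$, with
$$y_i=X_i\beta_i+u_i,\qquad u_i=Fb_i+\varepsilon_i,\qquad X_i=F\Gamma_i+G\Lambda_i+V_i. \tag{1}$$
The latent factors $F$ ($T\times M$) and $G$ ($T\times Q$) are treated as constants. The integers $K,M\ge1$ and $Q\ge0$ are fixed.

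**Assumption 2.1 (idiosyncratic components).** We have $\varepsilon_i=P_{i0}\eta_i$, and the $k$th column of $V_i$ is $P_{ik}\nu_i$. The $P_{ik}$ are random $T\times\infty$ matrices with $\|P_{ik}\|_{sp}\le C$. The entries of $\eta_i$ and $\nu_i$ are independent, with zero mean, unit variance and uniformly bounded moments of each order.

Put $\theta_i=(b_i,\Gamma_i,\Lambda_i,P_{i1},\dots,P_{iK})$, and write $\mathbb E_\theta$ for expectation given $\theta_i$.

**Assumption 2.2 (independence).** For each $T$, the quadruples $(\theta_i,\nu_i,P_{i0},\eta_i)$ are i.i.d. across $i$, and their four components are mutually independent.

**Assumption 2.3 (variances and factors).** $\Xi:=\mathbb E\varepsilon_i\varepsilon_i'\ge cI$ and $T^{-1}\mathbb E_\theta V_i'V_i\ge cI$. The eigenvalues of $T^{-1}(F,G)'(F,G)$ lie in $[c,C]$.

**Remark 2.1.** Serial correlation and heteroskedasticity are allowed, and may differ across units. Assumption 2.1 is preserved when observed common regressors are projected out as in AZ, so we omit them.

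Define the OLS bias and the loadings of the OLS residuals by
$$\tau_i=(\mathbb E_\theta X_i'X_i)^{-1}\mathbb E_\theta X_i'u_i,\qquad a_i=\begin{pmatrix}b_i-\Gamma_i\tau_i\\-\Lambda_i\tau_i\end{pmatrix}.$$

**Assumption 2.4 (loadings).** $\|b_i\|+\|\Gamma_i\|+\|\Lambda_i\|\le C$, $B:=\mathbb Eb_ib_i'\ge cI$, and $\mathbb Ea_ia_i'\ge cI$.

**Assumption 2.5 (rates).** $T\to\infty$, $T^3\log T/N^2\to0$ and $N\le T^C$.

**Remark 2.2.** For $Q=0$, Assumption 2.4 is the random-loadings form of AZ's Assumption 2.5. The lower bound on $N$ is theirs up to the logarithm.

We may subtract from $G$ a combination of the columns of $F$ and rescale both matrices. This changes the loadings by bounded invertible maps and preserves the assumptions. We therefore normalize
$$T^{-1}(F,G)'\Xi^{-1}(F,G)=I_{M+Q}. \tag{2}$$

## 3. Estimators: definitions and asymptotics

Let $\hat\beta_i^{(0)}$ be the OLS estimator. For $h\ge0$ put $\hat u_i^{(h)}=y_i-X_i\hat\beta_i^{(h)}$ and
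$$\hat S_h=\langle\hat u_i^{(h)}\hat u_i^{(h)\prime}\rangle,\qquad \hat\beta_i^{(h+1)}=(X_i'\hat S_h^{-1}X_i)^{-1}X_i'\hat S_h^{-1}y_i. \tag{3}$$
Thus $\hat\beta_i^{(1)}$ is AZ's estimator. The UGLS estimator $\hat\beta_i^U$ uses $\mathbb Eu_iu_i'=FBF'+\Xi$ in place of $\hat S_h$. Write
$$d_i^{(h)}=\sqrt T(\hat\beta_i^{(h)}-\beta_i),\qquad d_i^U=\sqrt T(\hat\beta_i^U-\beta_i),\qquad \hat\Sigma_h=(T^{-1}G'\hat S_h^{-1}G)^{-1}.$$
The matrix $\hat\Sigma_h$ is the error variance that step $h$ assigns to the directions $G$. By (2), its true value is $I_Q$. If $\hat S_h$ is singular, these formulas are read as limits for $\hat S_h+\epsilon I$ as $\epsilon\downarrow0$.

The limits involve the following quantities:
$$H_i=\frac{\mathbb E_\theta V_i'\Xi^{-1}V_i}{T},\qquad w_i=H_i^{-1}\frac{V_i'\Xi^{-1}\varepsilon_i}{\sqrt T},\qquad z_i=\frac{G'\Xi^{-1}\varepsilon_i}{\sqrt T},$$
$$L_i=\Lambda_iH_i^{-1}\Lambda_i',\qquad \zeta_i=z_i-\Lambda_iw_i.$$
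The $Q\times Q$ matrix $L_i$ is the signal-to-noise ratio of $G$ in the regressors of unit $i$. Given $\theta_i$, the vectors $w_i$ and $z_i$ are centred and uncorrelated, with covariance matrices $H_i^{-1}$ and $I$. Hence $\mathbb E_\theta\zeta_i\zeta_i'=I+L_i$.

For $\Sigma\ge0$ with $\Sigma+L_i>0$, define
$$d_i(\Sigma)=w_i+H_i^{-1}\Lambda_i'(\Sigma+L_i)^{-1}\zeta_i. \tag{4}$$
When $Q=0$ this means $w_i$. When $\Sigma>0$ it minimizes
$$(d-w_i)'H_i(d-w_i)+(z_i-\Lambda_id)'\Sigma^{-1}(z_i-\Lambda_id).$$
So it combines the information in $V_i$ and in $G$, acting as if $z_i$ had variance $\Sigma$. Since $\mathbb E_\theta d_i(I)\zeta_i'=0$, its conditional covariance matrix is
$$\mathcal V_i(\Sigma)=(H_i+\Lambda_i'\Lambda_i)^{-1}+\mathbb E_\theta[d_i(\Sigma)-d_i(I)][d_i(\Sigma)-d_i(I)]'. \tag{5}$$

For the first step, define $H_i^\circ$ and $w_i^\circ$ like $H_i$ and $w_i$, with $\Xi$ replaced by $\Xi^\circ=\Xi+\mathbb EV_i\tau_i\tau_i'V_i'$.

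**Assumption 3.1 (limits).** $L_i$ converges in distribution to a random matrix $L$, and $I+\mathbb E\Lambda_iw_i^\circ w_i^{\circ\prime}\Lambda_i'$ converges to a matrix $\Sigma_1$.

Both sequences are bounded, so this always holds along a subsequence. Note that $\Sigma_1\ge I$. Also $\mathbb EL>0$, because $L_i\ge c\Lambda_i\tau_i\tau_i'\Lambda_i'$ and Assumption 2.4 applies. The recursion announced in the introduction is
$$\Sigma_{h+1}=\Phi(\Sigma_h),\qquad \Phi(\Sigma)=\mathbb E\big[\Sigma(\Sigma+L)^{-1}(I+L)(\Sigma+L)^{-1}\Sigma\big]. \tag{6}$$
Assumptions 2.1–2.5 and 3.1 are maintained from now on.

**Theorem 3.1 (a fixed number of steps).** We have $\|d^U-d(I)\|_N\to_p0$ and $\|d^{(1)}-w^\circ\|_N\to_p0$. For each fixed $h\ge1$,
$$\Delta_h:=\|\hat\Sigma_h-\Sigma_h\|+\|d^{(h+1)}-d(\Sigma_h)\|_N\to_p0.$$

**Remark 3.1.** For $Q=0$, the statement on $d^{(1)}$ corresponds to AZ's Theorem 3.2. For $Q\ge1$ they give a heuristic argument in their Appendix J.

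**Remark 3.2.** The estimation errors do not depend on the $\beta_i$, so they are exchangeable. An exchangeable array satisfies $\mathbb P(\|x_1\|>\gamma)\le\mathbb E\min(1,\|x\|_N^2/\gamma^2)$. Convergence in $\|\cdot\|_N$ therefore gives convergence in probability for any given unit. If the errors are Gaussian, $d_i(\Sigma)$ is normal given $(\theta_i,V_i)$, with covariance matrix $\mathcal V_i(\Sigma)+o_p(1)$.

Theorem 3.1 says nothing about running (3) to convergence on a given sample. The next two theorems do, and are our main result.

**Theorem 3.2 (iteration to convergence).** Let $Q\ge1$. Suppose that $\Sigma_h\to\Sigma_*$ and that one of the following holds:

- (a) $\Sigma_*>0$, and the derivative of $\Phi$ at $\Sigma_*$ has spectral radius less than one;
- (b) $\Sigma_*=0$, and $L_i\ge cI$ almost surely.

Then $\sup_{h\ge1}\Delta_h\to_p0$. W.p.a.1 the limits $\hat\beta_i^{(\infty)}$ and $\hat S_\infty$ of (3) exist, and
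$$\|d^{(\infty)}-d(\Sigma_*)\|_N\to_p0.$$
In case (a), $\hat S_\infty$ is nonsingular w.p.a.1. In case (b) there is a constant $h_0$ such that, w.p.a.1, the $Q$ smallest eigenvalues of $\hat S_{h_0+k}$ are at most $C\,2^{-2^k}$ for all $k\ge0$, and $\hat S_\infty$ has rank $T-Q$.

**Theorem 3.3 (the threshold).** Let $Q\ge1$.

(i) If $L_i\le gI$ almost surely for some $g<1/3$, then (a) holds. The limit $\Sigma_*$ is the only fixed point of $\Phi$ in $\{\Sigma\ge I/3\}$.

(ii) If $L_i\ge gI$ almost surely for some $g>1/3$, then (b) holds.

(iii) Let $Q=1$, with any distribution of $L$, and put
$$\psi(s)=\mathbb E\frac{s(1+L)}{(s+L)^2},\qquad s_*=\sup\{s>0:\psi(s)\ge1\},\qquad\sup\emptyset=0.$$
Then $\Sigma_h$ decreases to $s_*$, and $s_*<1$. If $s_*>0$, then (a) holds unless $\psi'(s_*)=0$.

**Remark 3.3.** Case (b) requires $Q\le K$. By (4), $\Lambda_id_i(0)=z_i$, so the limit treats $Q$ noisy moment conditions as exact. If $Q=K$ then $d_i(0)=\Lambda_i^{-1}z_i$. The fully iterated estimator is then asymptotically equivalent to
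$$(G'\Xi^{-1}X_i)^{-1}G'\Xi^{-1}y_i.$$
This is the instrumental variables estimator with the unobserved instruments $\Xi^{-1}G$.

The last result of this section needs no stability condition.

**Theorem 3.4 (the conjecture).**

(i) If $Q=0$, the iteration converges w.p.a.1, and $\sup_{h\ge2}\|d^{(h)}-d^U\|_N\to_p0$.

(ii) If $Q\ge1$, there is $\gamma>0$ such that, w.p.a.1,
$$\max\{\|d^{(h)}-d^U\|_N,\ \|d^{(h+1)}-d^U\|_N\}\ge\gamma\quad\text{for all }h.$$
This holds simultaneously for all starting values. In particular, (3) has no fixed point near UGLS.

**Remark 3.4.** By (5) and Theorem 3.1, for fixed $h\ge1$,
$$\|d^{(h+1)}-d^U\|_N^2=\mathbb E\,\mathrm{tr}[\mathcal V_i(\Sigma_h)-\mathcal V_i(I)]+o_p(1).$$
Part (ii) therefore describes an excess asymptotic variance that does not vanish as $h$ grows.

## 4. Technical contributions

After the first step, every residual depends on the whole sample, so direct moment calculations are impractical. Lemma A.1 instead bounds the effect of a perturbation of the weight simultaneously over all perturbations. It does so by viewing the scores as linear functionals of independent vectors in $\mathbb R^{T^2}$.

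We then split a covariance matrix into three parts: its block $\Omega$ away from $G$, the regression coefficient $\Pi$ of the $G$-coordinates on the others, and the Schur complement $\Sigma$. Lemmas A.2 and A.3 show that one step acts on these in a triangular way. The error in $\Omega$ is of second order, $\Pi$ contracts, and $\Sigma$ follows $\Phi$.

This argument fails during a collapse, because the contraction factor for $\Pi$ tends to one. Errors of order $o_p(1)$ per step could then accumulate without bound. In that case we use an exact identity, (B.2), which shows that the increments of $\Pi$ are summable.

## 5. Discussion and generalizations

### 5.1 An explicit example

Let $K=M=Q=1$, and let $\varepsilon_i$ and $V_i$ be standard Gaussian white noise. Take $b_i=\Gamma_i=1$ and $\Lambda_i=\pm\sqrt g$ with equal probabilities. Then $\tau_i=1/(2+g)$, Assumption 2.4 holds, $L=g$ and $\Sigma_1=1+g$. The asymptotic variance is $1$ for the first step and $1/(1+g)$ for UGLS. Moreover,
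$$\Phi(s)=\frac{(1+g)s^2}{(s+g)^2},\qquad\mathcal V_i(s)=\frac{s^2+g}{(s+g)^2}.$$
The asymptotic variance of the fully iterated estimator, relative to UGLS, is therefore
$$\begin{cases}s_*+g/s_*,\quad s_*=\tfrac12\big(1-g+\sqrt{(1-3g)(1+g)}\big),&g<1/3,\\[2pt]1+1/g,&g>1/3.\end{cases}$$
The one-sided limits at $g=1/3$ are $4/3$ and $4$. For $1/3<g<1$, iterating to convergence is worse than stopping at the first step.

The table evaluates the recursion for $g=1$. Its entries are limiting values, not simulation results.

| Step $h$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\Sigma_h$ | 2 | 0.889 | 0.443 | 0.188 | 0.050 | 0.0046 | 0.00004 |
| Variance of $\hat\beta_i^{(h)}$ relative to UGLS | 2 | 1.111 | 1.003 | 1.149 | 1.466 | 1.818 | 1.982 |

The iteration passes close to UGLS and then moves away. An experiment with few steps can thus appear to support the conjecture. During the collapse, the textbook variance estimate $(X_i'\hat S_h^{-1}X_i)^{-1}$ tends to zero while the true variance rises.

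Small loadings can prevent collapse, because $\psi(s)\ge\mathbb P(L\le s)/(4s)$. With one regressor and a loading density bounded below near zero, this gives $s_*>0$. AZ's Monte Carlo design has such a density.

### 5.2 Restoring efficiency

The residuals understate the variance in the directions that have been fitted. The standard remedy is to add the fitted variance back, as in restricted maximum likelihood (Patterson and Thompson, 1971; Goldstein, 1989).

Set $\tilde S_1=\hat S_1$. Let $\tilde\beta_i^{(h+1)}$ be GLS based on $\tilde S_h$, with residuals $\tilde u_i^{(h+1)}$ and scaled errors $\tilde d_i^{(h+1)}$. Put
$$\tilde S_{h+1}=\big\langle\tilde u_i^{(h+1)}\tilde u_i^{(h+1)\prime}+X_i(X_i'\tilde S_h^{-1}X_i)^{-1}X_i'\big\rangle. \tag{7}$$

**Theorem 5.1.** For every $Q\ge0$ and every sequence $h_T\to\infty$,
$$\sup_{h\ge h_T}\|\tilde d^{(h)}-d^U\|_N\to_p0.$$

Although it accounts for only $K$ out of $T$ degrees of freedom, the correction has a first-order effect when $Q\ge1$. It requires no knowledge of $M$ or $Q$.

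### 5.3 Cases not covered

AZ allow weak cross-sectional dependence and assume finitely many moments, so Theorem 3.4(i) proves their conjecture under stronger conditions than theirs. Theorems 3.1, 3.4 and 5.1 hold for every distribution of $L$ allowed by our assumptions. We do not identify the limit of (3) when neither (a) nor (b) holds. This leaves out the critical case $g=1/3$, collapse in only some of the $Q$ directions, and collapse when $L_i$ is not bounded away from singularity.

## 6. Concluding remarks

Iterated GLS attains the UGLS benchmark exactly when the regressors have no factors of their own. Such factors carry information about the slopes, but the iteration overweights it. Beyond a signal-to-noise ratio of one third, it treats that information as free of error. Since a user who avoids estimating the factors will not know which case applies, our results favour iterating (7) rather than (3).

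# Appendices

## A. Central lemmas

Write $x_i=O_m(\alpha_T)$ if $\mathbb E\|x_i/\alpha_T\|^k$ is bounded for every $k$. Since $N\le T^C$, this implies $\max_i\|x_i\|=o_p(\alpha_TT^{1/4})$.

We use Theorem 2 of Whittle (1960). For independent centred variables with uniformly bounded moments, it bounds the $k$th absolute moment ($k\ge2$) of a linear form, or of a centred quadratic form, by $C_k$ times the $k$th power of the Euclidean norm of the coefficients. Applying it given $(\theta_i,P_{i0})$ yields, for nonrandom $D$,
$$D\varepsilon_i,\quad DV_i,\quad V_i'D\varepsilon_i,\quad V_i'DV_i-\mathbb E_\theta V_i'DV_i\ =\ O_m(\|D\|). \tag{A.1}$$
It also yields $\mathbb P(\|\varepsilon_i\|^2+\|V_i\|^2>CT)=O(T^{-k})$ for every $k$.

Thus $m_i:=\|w_i\|+\|w_i^\circ\|+\|z_i\|$ is $O_m(1)$. W.p.a.1, $\max_im_i\le T^{1/4}$ and $\|m\|_N\le C$. Define
$$\chi^2=\frac1T+\frac{T\log T}N,\qquad\|D\|_*=\|D\|_{sp}+\chi\|D\|.$$
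Assumption 2.5 gives $\chi^2(1+T^2/N)\to0$.

**Lemma A.1.** Let $A$ be a nonrandom matrix with at most $T$ rows and $\|A\|_{sp}+\|AF\|+\|AG\|\le C$. Put $e_i=Au_i$ and $Z_i=T^{-1/2}AX_i$.

(i) W.p.a.1, $\max_i\|Z_i\|\le C$, $\max_i\|e_i\|\le C\sqrt T$, $\|\langle e_ie_i'\rangle\|_{sp}\le C$ and $\|\langle Z_iZ_i'\rangle\|_{sp}\le C/T$.

(ii) W.p.a.1, $\langle\|Z_i'De_i\|^2\rangle\le C\chi^2\|D\|^2$ for all matrices $D$.

(iii) If $p_i=e_i$ or $p_i=A(u_i-X_i\tau_i)$, then $\|\langle p_ip_i'\rangle-\mathbb Ep_ip_i'\|_*\to_p0$.

(iv) If $A'A-\Xi^{-1}$ has bounded rank, then $Z_i'Z_i-H_i$ and $Z_i'e_i-H_iw_i$ are $O_m(T^{-1/2})$. The same holds with $(\Xi^\circ,H_i^\circ,w_i^\circ)$ in place of $(\Xi,H_i,w_i)$.

*Proof.* We use Theorem 5.44 of Vershynin (2012). If $p_i\in\mathbb R^n$ are i.i.d. and $\|p_i\|^2\le\ell$, then with probability at least $1-2ne^{-ct^2}$,
$$\|\langle p_ip_i'\rangle-\mathbb Ep_ip_i'\|_{sp}\le\max\{\|\mathbb Ep_ip_i'\|_{sp}^{1/2}\delta,\ \delta^2\},\qquad\delta=t\sqrt{\ell/N}.$$
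Take $t^2=C\log T$. Set the vectors of unit $i$ to zero when $\|\varepsilon_i\|^2+\|V_i\|^2>CT$. W.p.a.1 this affects no unit, and it changes the second moment matrices by $o(1)$.

The vectors in (iii) and the columns of $\sqrt TZ_i$ then have $\ell=CT$. Their second moment matrices given $\theta_i$ have bounded spectral norm. This proves (i) and the spectral part of (iii). For the Frobenius part, the expected squared norm is at most $\mathbb E\|p_i\|^4/N\le CT^2/N$, and $\chi^2T^2/N\to0$.

For (ii), let $Z_{ik}$ be a column of $Z_i$ and take $p_i=e_i\otimes\sqrt TZ_{ik}$, with $\ell=CT^2$. The two factors are independent given $\theta_i$, so $\|\mathbb Ep_ip_i'\|_{sp}\le C$. Hence $\|\langle p_ip_i'\rangle\|_{sp}\le CT\chi^2$ w.p.a.1. Now use $\sqrt TZ_{ik}'De_i=p_i'\mathrm{vec}\,D$.

For (iv), expand the products using (1) and apply (A.1). Before division by $T$ or $\sqrt T$, every term containing $AF$, $AG$ or the bounded-rank difference is $O_m(1)$. □

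By duality, (i) and (ii) give, for all conformable arrays $x$,
$$\|\langle x_ie_i'\rangle\|\le\|\langle e_ie_i'\rangle\|_{sp}^{1/2}\|x\|_N,\qquad\|\langle Z_ix_i\rangle\|\le\frac{C\|x\|_N}{\sqrt T},\qquad\|\langle Z_ix_ie_i'\rangle\|\le C\chi\|x\|_N. \tag{A.2}$$
Part (i) also gives
$$\|\langle Z_ix_ix_i'Z_i'\rangle\|\le C\|x\|_N^2,\qquad\|\langle Z_ix_ix_i'Z_i'\rangle\|_{sp}\le C\max_i\|x_i\|^2/T. \tag{A.3}$$

**Coordinates.** Choose $O$ so that $(G/\sqrt T,F/\sqrt T,O)$ is an orthonormal basis for the inner product given by $\Xi^{-1}$. Put
$$J_1=\frac{G'\Xi^{-1}}{\sqrt T},\qquad J_2=\begin{pmatrix}T^{-1}(B+I/T)^{-1/2}F'\Xi^{-1}\\O'\Xi^{-1}\end{pmatrix}.$$
Unless stated otherwise, $e_i$ and $Z_i$ now refer to $A=J_2$, which satisfies the hypotheses of Lemma A.1, including (iv) with $\Xi$. We have $J_1u_i=z_i$ and
$$\bar\Lambda_i:=T^{-1/2}J_1X_i=\Lambda_i+O_m(T^{-1/2}),\qquad\mathbb Ee_ie_i'=I,\qquad\mathbb E_\theta z_ie_i'=0.$$
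Also $\mathbb E_\theta w_ie_i'=\mathbb E_\theta w_i^\circ e_i'=0$, because $V_i$ is centred given $(\theta_i,\varepsilon_i)$.

The *state* of a matrix $S\ge0$ with $J_2SJ_2'>0$ is the triple $(\Sigma,\Pi,\Omega)$ given by
$$\Omega=J_2SJ_2',\qquad\Pi=J_1SJ_2'\Omega^{-1},\qquad\Sigma=J_1SJ_1'-\Pi\Omega\Pi'.$$
We write $\sigma=\|\Omega-I\|_*$ and $\pi=\|\Pi\|$. For $S>0$, partitioned inversion gives
$$S^{-1}=J_2'\Omega^{-1}J_2+(J_1-\Pi J_2)'\Sigma^{-1}(J_1-\Pi J_2).$$
In particular $\Sigma=(G'S^{-1}G/T)^{-1}$. The scaled error of GLS based on $S$ is
$$d_i^+=\hat w_i+\hat H_i^{-1}\hat\Lambda_i'(\Sigma+\hat L_i)^{-1}\hat\zeta_i, \tag{A.4}$$
where
$$\hat H_i=Z_i'\Omega^{-1}Z_i,\qquad\hat w_i=\hat H_i^{-1}Z_i'\Omega^{-1}e_i,\qquad\hat\Lambda_i=\bar\Lambda_i-\Pi Z_i,$$
$$\hat L_i=\hat\Lambda_i\hat H_i^{-1}\hat\Lambda_i',\qquad\hat\zeta_i=z_i-\Pi e_i-\hat\Lambda_i\hat w_i.$$
By continuity, (A.4) also holds for singular $\Sigma$, provided $\Sigma+\hat L_i>0$.

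Call a compact set $\mathcal K$ of positive semidefinite $Q\times Q$ matrices *admissible* if $\Sigma+L_i\ge cI$ on $\mathcal K$, almost surely. On such a set, $d_i(\Sigma)$ is bounded by $Cm_i$ and is $Cm_i$-Lipschitz in $\Sigma$.

Below, $\mathcal K$ is admissible and $r_0>0$ is a small constant depending on it. Each bound holds on a single event of probability approaching one. Neither this event nor the $o_p(1)$ terms depend on the state or array considered.

**Lemma A.2 (from weights to slopes).** For all states with $\Sigma\in\mathcal K$ and $\sigma+\pi\le r_0$,
$$d_i^+=d_i(\Sigma)-H_i^{-1}\Lambda_i'(\Sigma+L_i)^{-1}\Pi e_i+x_i,\qquad\|x\|_N\le C(\sigma+\pi^2)+o_p(1).$$
Moreover, $\hat H_i\ge cI$ and $\Sigma+\hat L_i\ge cI$ for all $i$.

*Proof.* We have $\|\Omega^{-1}-I\|_*\le2\sigma$. By Lemma A.1(i) and (iv), uniformly in $i$,
$$\alpha_i:=\|\hat H_i-H_i\|+\|\hat\Lambda_i-\Lambda_i\|\le C\sigma+\|\Pi Z_i\|+o_p(1)\le C(\sigma+\pi)+o_p(1). \tag{A.5}$$
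For small $r_0$ this proves the last assertion.

The right side of (A.4) is linear in the pair $(Z_i'\Omega^{-1}e_i,\ z_i-\Pi e_i)$. Its coefficients are bounded and Lipschitz in $(\hat H_i,\hat\Lambda_i)$ near $(H_i,\Lambda_i)$. The stated approximation is the same expression with $\hat H_i$, $\hat\Lambda_i$ and $Z_i'\Omega^{-1}e_i$ replaced by $H_i$, $\Lambda_i$ and $H_iw_i$. Hence
$$\|x_i\|\le C\|Z_i'\Omega^{-1}e_i-H_iw_i\|+C\alpha_im_i+C\alpha_i\|\Pi e_i\|.$$
We bound the three terms in $\|\cdot\|_N$. The first is at most $C\sigma+o_p(1)$, by Lemma A.1(ii) and (iv). The second is at most $C\sigma+o_p(1)$, by the first inequality in (A.5), since $\|\Pi Z\|_N\le CT^{-1/2}$ and $\max_im_i\le T^{1/4}$. The third is at most $C(\sigma+\pi)\pi+o_p(1)$, since $\|\Pi e\|_N\le C\pi$. □

**Lemma A.3 (from slopes to weights).** Let $(\bar d,\bar\Sigma)$ be either $(d(\Sigma),\Phi(\Sigma))$ with $\Sigma\in\mathcal K$, or $(w^\circ,\Sigma_1)$. Consider any slopes with scaled errors $d=\bar d+\delta$, where $\|\delta\|_N\le r_0$. The state $(\Sigma^+,\Pi^+,\Omega^+)$ of their residual covariance matrix satisfies
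$$\sigma^++\|\Pi^++\langle\Lambda_i\delta_ie_i'\rangle\|\le C\|\delta\|_N^2+o_p(1),\qquad\|\Sigma^+-\bar\Sigma\|\le C\|\delta\|_N+o_p(1).$$

*Proof.* The two blocks of the residual are $\xi_i=z_i-\bar\Lambda_id_i$ and $\hat e_i=e_i-Z_id_i$. Thus
$$\Omega^+=\langle e_ie_i'\rangle-\langle Z_id_ie_i'\rangle-\langle Z_id_ie_i'\rangle'+\langle Z_id_id_i'Z_i'\rangle. \tag{A.6}$$
Lemma A.1(iii) and (A.2) handle the first three terms. By (A.3), the last has bounded Frobenius norm. Using $d_id_i'\le2\bar d_i\bar d_i'+2\delta_i\delta_i'$, its spectral norm is at most $CT^{-1/2}+C\|\delta\|_N^2$. This proves the bound on $\sigma^+$.

Put $\rho_i=z_i-\Lambda_i\bar d_i$. When $\bar d=d(\Sigma)$, this equals $\Sigma(\Sigma+L_i)^{-1}\zeta_i$. In both cases $\mathbb E\rho_ie_i'=0$ and $\mathbb E\rho_i\rho_i'\to\bar\Sigma$. The corresponding sample averages have total variances $O(T/N)$ and $O(1/N)$. Hence
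$$\|\langle\rho_ie_i'\rangle\|+\|\langle\rho_i\rho_i'\rangle-\bar\Sigma\|\to_p0.$$
By (A.2), the left side is $C$-Lipschitz in $\Sigma$ w.p.a.1. A finite net therefore makes the convergence uniform on $\mathcal K$.

Now $\xi_i$ equals $\rho_i-\Lambda_i\delta_i$, up to an array that is $o_p(1)$ in $\|\cdot\|_N$. Expand $\langle\xi_id_i'Z_i'\rangle$ accordingly. The terms containing $\rho_i$ or $\bar d_i$ are $O(T^{-1/4})$, by the second bound in (A.2). The term quadratic in $\delta_i$ is at most $C\|\delta\|_N^2$. Therefore
$$\|\langle\xi_i\hat e_i'\rangle+\langle\Lambda_i\delta_ie_i'\rangle\|\le C\|\delta\|_N^2+o_p(1),\qquad\|\langle\xi_i\xi_i'\rangle-\bar\Sigma\|\le C\|\delta\|_N+o_p(1).$$
The claims follow from $\Pi^+=\langle\xi_i\hat e_i'\rangle(\Omega^+)^{-1}$ and $\Sigma^+=\langle\xi_i\xi_i'\rangle-\Pi^+\Omega^+\Pi^{+\prime}$. □

Combining the two lemmas, and reducing $r_0$ if necessary, describes one step of (3).

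**Corollary A.4.** For all states with $\Sigma\in\mathcal K$ and $\sigma+\pi\le r_0$, the next state satisfies
$$\begin{aligned}\sigma^+&\le C(\sigma+\pi)^2+o_p(1),\\ \|\Pi^+-\langle L_i(\Sigma+L_i)^{-1}\Pi e_ie_i'\rangle\|&\le C(\sigma+\pi^2)+o_p(1),\\ \|\Sigma^+-\Phi(\Sigma)\|&\le C(\sigma+\pi)+o_p(1).\end{aligned}$$

## B. Proof of the main theorems

### B.1 Proof of Theorem 3.1

The state of $FBF'+\Xi$ is $(I,0,I)$, so Lemma A.2 gives the statement on UGLS.

For the first step, let
$$S^\circ=\mathbb E(u_i-X_i\tau_i)(u_i-X_i\tau_i)'=(F,G)\,\mathbb Ea_ia_i'\,(F,G)'+\Xi^\circ.$$
Since $S^\circ\ge c(FF'+GG'+I)$, Lemma A.1 applies to $A=(S^\circ)^{-1/2}$. Part (iv) applies with $\Xi^\circ$, because $S^\circ-\Xi^\circ$ has rank $M+Q$. For the first step only, $e_i$ and $Z_i$ refer to this $A$.

Put $t_i=\sqrt T(\hat\beta_i^{(0)}-\beta_i-\tau_i)$. By (A.1), $X_i'(u_i-X_i\tau_i)=O_m(\sqrt T)$, and $X_i'X_i\ge cTI$ for all $i$ w.p.a.1. Thus $\|t\|_N=O_p(1)$ and $\max_i\|t_i\|=o_p(T^{1/4})$.

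With $p_i=A(u_i-X_i\tau_i)$, we have $A\hat u_i^{(0)}=p_i-Z_it_i$ and $\mathbb Ep_ip_i'=I$. By (A.3) and the Cauchy–Schwarz inequality, $\langle Z_it_it_i'Z_i'\rangle$ and $\langle Z_it_ip_i'\rangle$ have spectral norm $o_p(1)$ and Frobenius norm $O_p(1)$. Lemma A.1(iii) then shows that $\Omega^\circ=A\hat S_0A'$ satisfies $\|\Omega^\circ-I\|_*\to_p0$. Since
$$d_i^{(1)}=\big(Z_i'(\Omega^\circ)^{-1}Z_i\big)^{-1}Z_i'(\Omega^\circ)^{-1}e_i,$$
parts (i), (ii) and (iv) give $\|d^{(1)}-w^\circ\|_N\to_p0$.

Let $(\hat\Sigma_h,\Pi_h,\Omega_h)$ be the state of $\hat S_h$. We claim that, for each fixed $h\ge1$,
$$\|\hat\Sigma_h-\Sigma_h\|+\pi_h+\sigma_h\to_p0. \tag{B.1}$$
For $h=1$ this is Lemma A.3. Every $\Sigma_h$ is positive definite, and so has an admissible neighbourhood. Corollary A.4 gives (B.1) by induction, and Lemma A.2 gives $\Delta_h\to_p0$. □

### B.2 Proof of Theorem 3.2

For each small $r>0$, we first find a neighbourhood $\mathcal U_r$ of $(\Sigma_*,0,I)$, of radius $O(r)$, which w.p.a.1 the iteration cannot leave. The constants $C$ do not depend on $r$.

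*Invariance in case (a).* Choose a norm $\|\cdot\|_0$ in which $\Phi$ is a contraction near $\Sigma_*$. Put $\mu=\|\Sigma-\Sigma_*\|_0$ and $\bar\pi=\|\Sigma_*^{-1/2}\Pi\|$. With $L_i^*=\Sigma_*^{-1/2}L_i\Sigma_*^{-1/2}$,
$$\Sigma_*^{-1/2}L_i(\Sigma_*+L_i)^{-1}\Sigma_*^{1/2}=L_i^*(I+L_i^*)^{-1}.$$
Since $L_i$ is bounded, this matrix has spectral norm at most some $q_0<1$. By (A.2),
$$\|\Sigma_*^{-1/2}\langle L_i(\Sigma_*+L_i)^{-1}\Pi e_ie_i'\rangle\|\le q_0\|\langle e_ie_i'\rangle\|_{sp}\,\bar\pi=(q_0+o_p(1))\bar\pi.$$
Replacing $(\Sigma_*+L_i)^{-1}$ by $(\Sigma+L_i)^{-1}$ adds at most $C\mu\bar\pi$. So on a fixed small neighbourhood, Corollary A.4 gives, for some $q<1$,
$$\sigma^+\le C(\sigma+\bar\pi)^2+o_p(1),\qquad\bar\pi^+\le q\bar\pi+C\sigma+o_p(1),\qquad\mu^+\le q\mu+C(\sigma+\bar\pi)+o_p(1).$$
Let $U=\mu+\lambda\bar\pi+\lambda^2\sigma$, where $\lambda\ge1$ is so large that $q':=q+2C/\lambda<1$. Then
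$$U^+\le q'U+CU^2+o_p(1).$$
Thus $\mathcal U_r=\{U\le r\}$ is invariant w.p.a.1 for each small $r$.

*Invariance in case (b).* The set $\{\Sigma\ge0:\|\Sigma\|\le1\}$ is admissible. Put $\mu=\|\Sigma\|$. By (A.4), the blocks $\xi_i,\hat e_i$ of the new residuals satisfy
$$\hat\rho_i:=\xi_i-\Pi\hat e_i=\Sigma(\Sigma+\hat L_i)^{-1}\hat\zeta_i.$$
The proof of Lemma A.2 gives $\|\hat\zeta\|_N\le C$, so $\|\hat\rho\|_N\le C\mu$. The cross-sectional regression of $\hat\rho_i$ on $\hat e_i$ has coefficient $\Pi^+-\Pi$ and residual covariance matrix $\Sigma^+$. Hence, exactly,
$$\Sigma^++(\Pi^+-\Pi)\Omega^+(\Pi^+-\Pi)'=\langle\hat\rho_i\hat\rho_i'\rangle. \tag{B.2}$$
By Corollary A.4, $\Omega^+\ge I/2$. Taking traces in (B.2) gives, for some $C_1\ge1$,
$$\mu^+\le C_1\mu^2,\qquad\|\Pi^+-\Pi\|\le C_1\mu. \tag{B.3}$$

Let $\mathcal U_r=\{2C_1\mu+\pi\le r,\ \sigma\le r\}$. On this set $\mu^+\le\mu/2$, so $2C_1\mu^++\pi^+\le2C_1\mu+\pi$. Also $\sigma^+\le Cr^2+o_p(1)\le r$. Thus $\mathcal U_r$ is invariant w.p.a.1.

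*Uniformity.* In either case, choose $h_0$ such that $(\Sigma_h,0,I)\in\mathcal U_{r/2}$ for all $h\ge h_0$. By (B.1), w.p.a.1 the state at step $h_0$ lies in $\mathcal U_r$, and so do all later states. Lemma A.2 gives $\sup_{h\ge h_0}\Delta_h\le Cr+o_p(1)$, and Theorem 3.1 covers $h<h_0$. Since $r$ is arbitrary, $\sup_h\Delta_h\to_p0$.

Now fix a small $r$, and a sample for which the preceding bounds hold.

*Convergence in case (a).* We use Theorem 3.2 of Absil, Mahony and Andrews (2005). It states that a bounded sequence $x_h$ converges if, for an analytic function $f$ and some $\kappa>0$,
$$f(x_h)-f(x_{h+1})\ge\kappa\|\nabla f(x_h)\|\,\|x_{h+1}-x_h\|,$$
and $f(x_h)=f(x_{h+1})$ implies $x_h=x_{h+1}$.

Put $v_i=\hat\beta_i^{(h+1)}-\hat\beta_i^{(h)}$. Concavity of $\log\det$ and the normal equations give
$$\log\det\hat S_h-\log\det\hat S_{h+1}\ge\langle v_i'X_i'\hat S_h^{-1}X_iv_i\rangle.$$
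The gradient of the log determinant with respect to the $i$th slope is $-2N^{-1}X_i'\hat S_h^{-1}X_iv_i$. For $h>h_0$ the iterates are bounded, and $\hat S_h$ stays in a compact set of positive definite matrices. The two conditions therefore hold with $f$ the determinant, which is a polynomial in the slopes. So the iterates converge, and $\hat S_\infty>0$.

*Convergence in case (b).* By (B.3), $C_1\|\hat\Sigma_{h_0+k}\|\le2^{-2^k}$, and the increments of $(\hat\Sigma_h,\Pi_h)$ are summable. It remains to control $\Omega_h$.

Let $d$ and $\check d$ be given by (A.4) for the same $(\Sigma,\Pi)$ and two blocks $\Omega,\check\Omega$, with both states in $\mathcal U_r$. Put $D=\Omega^{-1}-\check\Omega^{-1}$. Subtracting the normal equations gives
$$(\hat H_i+\hat\Lambda_i'\Sigma^{-1}\hat\Lambda_i)(d_i-\check d_i)=Z_i'D(e_i-Z_i\check d_i).$$
Hence $\|d_i-\check d_i\|\le C\|Z_i'D(e_i-Z_i\check d_i)\|$, which extends to singular $\Sigma$ by continuity. By (A.4) and $\|e_i\|\le C\sqrt T$, we have $\max_i\|\check d_i\|\le Cr\sqrt T$. Lemma A.1(i) and (ii) then give
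$$\|d-\check d\|_N\le C(\chi+r)\|\Omega-\check\Omega\|.$$
Conversely, (A.6) and (A.2) give $\|\Omega_h-\Omega_{h-1}\|\le C\|d^{(h)}-d^{(h-1)}\|_N$.

For the given sample, (A.4) is Lipschitz in $(\Sigma,\Pi)$ on $\mathcal U_r$. So, for small $r$, large $T$ and $h\ge h_0+2$,
$$\|d^{(h+1)}-d^{(h)}\|_N\le\tfrac12\|d^{(h)}-d^{(h-1)}\|_N+\epsilon_h,\qquad\sum_h\epsilon_h<\infty.$$
Thus the iterates converge.

The limiting state has $\Sigma=0$ and $\Omega>0$, so $\hat S_\infty$ has rank $T-Q$. Finally, $\hat\Sigma_h=W_h\hat S_hW_h'$ with $W_h=J_1-\Pi_hJ_2$. Since $W_hG/\sqrt T=I$, the singular values of $W_h$ are at least $c$. By the min-max principle, the $Q$ smallest eigenvalues of $\hat S_h$ are at most $C\|\hat\Sigma_h\|$.

In both cases, $\|d^{(\infty)}-d(\Sigma_*)\|_N\le\sup_h\Delta_h\to_p0$. □

### B.3 Proof of Theorem 3.3

We first record a descent property. For any vector $\zeta$,
$$\zeta'(\Sigma+L)^{-1}\zeta=\min_x\big\{\|x\|^2+(\zeta-L^{1/2}x)'\Sigma^{-1}(\zeta-L^{1/2}x)\big\}.$$
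So $\varphi(\Sigma^{-1}):=\mathbb E\,\mathrm{tr}[(\Sigma+L)^{-1}(I+L)]$ is concave in $\Sigma^{-1}$. Differentiation shows that its gradient is $\Phi(\Sigma)$. Put
$$\mathcal P(\Sigma)=\log\det\Sigma+\varphi(\Sigma^{-1}),\qquad Y=\Sigma^{-1/2}\Phi(\Sigma)\Sigma^{-1/2}-I.$$
The tangent inequality for $\varphi$ gives
$$\mathcal P(\Sigma)-\mathcal P(\Phi(\Sigma))\ge\mathrm{tr}\,Y-\log\det(I+Y)\ge0. \tag{B.4}$$

*Part (i).* Let $\Sigma\ge I/3$. We show that $\Phi(\Sigma)\ge I/3$. The inverse of the integrand in (6) has quadratic form
$$x\mapsto\|(I+L)^{-1/2}(x+Ly)\|^2,\qquad y=\Sigma^{-1}x,\quad\|y\|\le3\|x\|.$$
Work in an eigenbasis of $L$, with eigenvalues $l_k\in[0,1/3]$. On this interval $1+9l^2\le\frac32(1+l)$. By the Cauchy–Schwarz inequality,
$$\sum_k\frac{(x_k+l_ky_k)^2}{1+l_k}\le\sum_k\frac{1+9l_k^2}{1+l_k}\Big(x_k^2+\frac{y_k^2}9\Big)\le3\|x\|^2.$$
So the integrand is at least $I/3$.

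Also $\|\Sigma(\Sigma+L)^{-1}\|_{sp}=\|I-L(\Sigma+L)^{-1}\|_{sp}\le2$, so $\Phi(\Sigma)\le6I$. With $C_0=\max(6,\|\Sigma_1\|)$, the compact convex set $\mathcal C=\{I/3\le\Sigma\le C_0I\}$ is invariant and contains $\Sigma_1$. By (B.4), every accumulation point of an orbit in $\mathcal C$ is a fixed point.

Next we show that every fixed point $\Sigma\in\mathcal C$ is attracting. Take a random vector $\zeta$ with $\mathbb E(\zeta\zeta'\mid L)=I+L$. Put $\rho=\Sigma^{1/2}(\Sigma+L)^{-1}\zeta$, so that $\mathbb E\rho\rho'=I$, and put $L^*=\Sigma^{-1/2}L\Sigma^{-1/2}\le3gI$. Writing perturbations of $\Sigma$ as $\Sigma^{1/2}D\Sigma^{1/2}$, the derivative of $\Phi$ is
$$D\mapsto\mathbb E[L^*(I+L^*)^{-1}D\rho\rho']+\text{its transpose}.$$
Bessel's inequality gives $\|\mathbb Ex\rho'\|^2\le\mathbb E\|x\|^2$ for any random vector $x$. Since $\mathbb E\|D\rho\|^2=\|D\|^2$, the derivative has norm at most $6g/(1+3g)<1$.

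Every orbit in $\mathcal C$ therefore converges to an attracting fixed point. The basins of these points are disjoint and relatively open, and they cover the connected set $\mathcal C$. So there is exactly one.

*Part (ii).* We have $I+L\le(1+1/g)L$. For any $\Sigma>0$, with $L^*=\Sigma^{-1/2}L\Sigma^{-1/2}$,
$$\Sigma(\Sigma+L)^{-1}L(\Sigma+L)^{-1}\Sigma=\Sigma^{1/2}L^*(I+L^*)^{-2}\Sigma^{1/2}\le\Sigma/4.$$
Hence $\Phi(\Sigma)\le\frac{1+g}{4g}\Sigma$. The factor is less than one when $g>1/3$, so $\Sigma_h\to0$.

*Part (iii).* The map $\Phi(s)=s\psi(s)$ is continuous and nondecreasing on $(0,\infty)$. For $s\ge1$ we have $s(1+L)\le(s+L)^2$, strictly when $L>0$. Since $\mathbb EL>0$, it follows that $\psi<1$ on $[1,\infty)$. So $s_*<1\le\Sigma_1$.

If $s_*>0$, it is a fixed point. In any case $s_*\le\Phi(s)<s$ for $s>s_*$, so $\Sigma_h\downarrow s_*$. When $s_*>0$, we have $\psi'(s_*)\le0$ and $0\le\Phi'(s_*)=1+s_*\psi'(s_*)$. Thus (a) holds unless $\psi'(s_*)=0$. □

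### B.4 Proof of Theorem 3.4

*Part (i).* When $Q=0$, the state is $\Omega$ alone and $d(\Sigma)=w$. Corollary A.4 reads $\sigma^+\le C\sigma^2+o_p(1)$. The proof of Theorem 3.2(a) applies with $U=\sigma$.

*Part (ii).* Let $\bar\Sigma=\Phi(I)=\mathbb E(I+L)^{-1}$. Since $\mathbb EL>0$, we have $0<\bar\Sigma<I$. By (4),
$$d_i(\bar\Sigma)-d_i(I)=H_i^{-1}\Lambda_i'(\bar\Sigma+L_i)^{-1}(I-\bar\Sigma)(I+L_i)^{-1}\zeta_i.$$
Its mean square is at least $c\,\mathbb E\|\Lambda_i\|^2$, which is bounded away from zero. So $\|d(\bar\Sigma)-d(I)\|_N\ge c_1>0$ w.p.a.1.

Take any array $d$ with $\|d-d^U\|_N\le\gamma$. By Lemma A.3 with $\Sigma=I$, its state is within $C\gamma+o_p(1)$ of $(\bar\Sigma,0,I)$. By Lemma A.2, the next iterate is within $C\gamma+o_p(1)$ of $d(\bar\Sigma)$. Its distance from $d^U$ is thus at least $c_1-C\gamma-o_p(1)$, uniformly in $d$. For small $\gamma$ this exceeds $\gamma$ w.p.a.1. □

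### B.5 Proof of Theorem 5.1

In our coordinates, the added term in (7) is
$$\left\langle\binom{\bar\Lambda_i}{Z_i}(\hat H_i+\hat\Lambda_i'\Sigma^{-1}\hat\Lambda_i)^{-1}\binom{\bar\Lambda_i}{Z_i}'\right\rangle.$$
Let $\Sigma$ range over a compact set of positive definite matrices, with $\sigma+\pi\le r_0$. By (A.2), the blocks containing $Z_i$ have Frobenius norm $O(T^{-1/2})$. Write $R=(\Sigma+L)^{-1}$. By (A.5), the Woodbury identity and the net argument of Lemma A.3, the remaining block is within $C(\sigma+\pi)+o_p(1)$ of $\mathbb E[\Sigma-\Sigma R\Sigma]$.

Corollary A.4 therefore holds for (7), with $\Phi$ replaced by
$$\tilde\Phi(\Sigma)=\Phi(\Sigma)+\mathbb E[\Sigma-\Sigma R\Sigma]=\Sigma-\Sigma\,\mathbb E[R(\Sigma-I)R]\,\Sigma.$$
The identity matrix is a fixed point. The derivative there is $D\mapsto D-\mathbb E[(I+L)^{-1}D(I+L)^{-1}]$, which is self-adjoint with spectrum in $[0,1)$.

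We show that the orbit $\tilde\Sigma_h$ starting from $\Sigma_1$ converges to $I$. Add to $\varphi$ the function $\mathbb E\log\det(I+L^{1/2}\Sigma^{-1}L^{1/2})$, which is concave in $\Sigma^{-1}$. The gradient of the sum is $\tilde\Phi(\Sigma)$. Hence (B.4) holds for $\tilde\Phi$ and
$$\tilde{\mathcal P}(\Sigma)=\mathbb E[\log\det(\Sigma+L)+\mathrm{tr}\,R(I+L)]\ge0.$$
The corresponding matrices $Y_h$ thus satisfy $\sum_h\|Y_h\|^2<\infty$.

Let $f(\Sigma)=\log\det\Sigma+\mathrm{tr}\,\Sigma^{-1}$, and note that $f(\Sigma)\ge\frac12\mathrm{tr}\,\Sigma^{-1}$. When $\|Y\|\le1/2$,
$$\begin{aligned}f(\tilde\Phi(\Sigma))-f(\Sigma)&=\log\det(I+Y)+\mathrm{tr}\big[((I+Y)^{-1}-I)\Sigma^{-1}\big]\\&\le\mathrm{tr}[Y(I-\Sigma^{-1})]+4\|Y\|^2f(\Sigma).\end{aligned}$$
Moreover,
$$\mathrm{tr}[Y(I-\Sigma^{-1})]=-\mathbb E\|R^{1/2}(\Sigma-I)R^{1/2}\|^2\le0. \tag{B.5}$$
So $f(\tilde\Sigma_{h+1})\le(1+4\|Y_h\|^2)f(\tilde\Sigma_h)$ for large $h$, and $f(\tilde\Sigma_h)$ is bounded. The orbit therefore stays in a compact set of positive definite matrices. Since $Y_h\to0$, (B.5) gives $\tilde\Sigma_h\to I$.

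The induction for (B.1), and the invariance and uniformity arguments for case (a), use only Lemma A.2 and Corollary A.4 after the first step. They now give $\sup_h\|\tilde d^{(h+1)}-d(\tilde\Sigma_h)\|_N\to_p0$. Together with $\tilde\Sigma_h\to I$ and $\|d^U-d(I)\|_N\to_p0$, this proves the theorem. □
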